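# A Short Convergence Proof for Step-Ahead Partial Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-ahead partial error feedback (SA-PEF) combines local SGD, biased compression, and a partial preview of the compression residual. Redie, Arablouei, and Werner (2026) analyze it for non-convex objectives through four lemmas and a three-term descent decomposition. We give a short proof that needs no auxiliary lemma. When the whole run is measured in one root-mean-square norm, the triangle inequality controls both the client drift and the residual, and the analysis reduces to two linear inequalities in two unknowns. The inequality printed in their main theorem differs from the one their argument derives, and we show by one-dimensional examples that the printed form is false. Under exactly their hypotheses, we prove the derived form with a smaller constant in every term. The same examples show that no term of our error floor can be dropped.

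## 1 Introduction

In federated learning (FL), $K$ clients cooperate through a server to minimize

$$
f(w)=\frac1K\sum_{k=1}^K f_k(w),\qquad w\in\mathbb R^d,
$$

where each $f_k$ is smooth, possibly non-convex, and accessible only to client $k$. Clients save communication by taking several local steps per round and compressing the result. Local steps make the clients drift apart, and compression leaves a residual that is carried into later rounds.

SA-PEF (Redie et al., 2026) couples these two errors, because each client starts its local run from a point shifted by part of its residual. The drift then depends on the residual, and the next residual depends on the drift. The original proof treats this coupling round by round, with a recursion for the drift, a second-moment estimate, and a recursion for the residual.

**Our approach: one norm for the whole run.** Let $G$ be the root-mean-square (RMS) size of the global gradients. Let $A$ be the RMS size of the gradients along the local trajectories, plus a noise allowance. Drift and residual both arise from sums of local steps, so each is at most a multiple of $A$. This yields

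$$
A\le \beta G+N+\varepsilon A,\qquad G\le S+\varepsilon A.
$$

Here $S^2$ is the usual SGD bound, $\beta$ and $N$ measure heterogeneity and noise, and $\varepsilon$ is small. Eliminating $A$ proves the theorem.

**Contributions.**

- *Proof.* We give a self-contained proof of the SA-PEF stationarity guarantee on its full parameter range, including round-dependent step-ahead coefficients and randomized compressors (Theorem 1).
- *Statement.* The display in Theorem 4.1 of Redie et al. (2026) is false as printed (Proposition 1). The discrepancy enters in the last step of their proof. Theorem 1 implies, term by term, the bound obtained when that step is carried out correctly.

## 2 Related work

**Error feedback.** Subtracting the residual to form a virtual iterate is a form of perturbed iterate analysis (Mania et al., 2017). It was developed for error feedback (EF) by Stich et al. (2018), Karimireddy et al. (2019), and Stich and Karimireddy (2020). Li and Li (2023) analyze EF with local steps, without step-ahead and under an additional assumption on the averaged compression error. Our descent inequality is the standard one for SGD with biased gradients (Ajalloeian and Stich, 2020), and we rederive it.

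**Local updates.** Bounding the drift by gradients along the local trajectory is familiar for local SGD; see, for example, Fradin et al. (2025). Local steps are known to create a bias under heterogeneity (Karimireddy et al., 2020) and under noise (Glasgow et al., 2022). The latter work uses a piecewise quadratic objective, as does our first example.

**Small-gain arguments.** Closing a cycle of linear inequalities between norms of whole sequences is the small-gain method of control theory. Nedić et al. (2017) apply it to decentralized optimization. We use the same idea with an $L^2$ norm.

**Step-ahead error feedback.** The step-ahead shift is due to Xu et al. (2021). The closest work is Redie et al. (2026), from which we take the algorithm, the hypotheses, and the virtual iterate. We know of no other proof of their guarantee. What is new here is the reduction to two scalar inequalities and the correction of the statement.

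## 3 The algorithm

Fix stepsizes $\eta,\eta_0>0$, a number $T\ge1$ of local steps, coefficients $\alpha_r\in[0,1]$, a compressor $\mathcal C$, and an initial model $w_0$. The residuals start at $e_0^{(k)}=0$. In round $r=0,\dots,R-1$, SA-PEF performs four steps.

1. *Preview.* Each client $k$ sets $y_{r,0}^{(k)}=w_r-\alpha_re_r^{(k)}$.
2. *Local SGD.* For $t=0,\dots,T-1$, with gradient noise $\xi_{r,t}^{(k)}$,
$$
y_{r,t+1}^{(k)}=y_{r,t}^{(k)}-\eta_0\bigl(\nabla f_k(y_{r,t}^{(k)})+\xi_{r,t}^{(k)}\bigr).
$$
The local update is $g_r^{(k)}=y_{r,0}^{(k)}-y_{r,T}^{(k)}$.
3. *Compression.* The client forms $u_{r+1}^{(k)}=(1-\alpha_r)e_r^{(k)}+g_r^{(k)}$ and keeps $e_{r+1}^{(k)}=u_{r+1}^{(k)}-\mathcal C(u_{r+1}^{(k)})$.
4. *Aggregation.* The server sets $w_{r+1}=w_r-\frac\eta K\sum_k\mathcal C(u_{r+1}^{(k)})$.

As in the original main theorem, all clients take part in every round.

## 4 Convergence Analysis

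**Definition 1 (Compression operator).** A possibly randomized map $\mathcal C$ is a compressor with parameter $\delta\ge1$ if $\mathbb E\|\mathcal C(u)-u\|^2\le(1-1/\delta)\|u\|^2$ for every $u$. Each call uses fresh randomness.

Let $\mathcal F_{r,t}$ be the history before local step $t$ of round $r$.

**Assumption 1 (Smoothness).** Every $\nabla f_k$ is $L$-Lipschitz.

**Assumption 2 (Stochastic gradients).** We have $\mathbb E[\xi_{r,t}^{(k)}\mid\mathcal F_{r,t}]=0$ and $\mathbb E[\|\xi_{r,t}^{(k)}\|^2\mid\mathcal F_{r,t}]\le\sigma^2$. The noise vectors of round $r$ are independent given $\mathcal F_{r,0}$.

**Assumption 3 (Gradient dissimilarity).** For some $\beta\ge1$ and $\nu\ge0$, and all $x$,
$$
\frac1K\sum_k\|\nabla f_k(x)\|^2\le\beta^2\|\nabla f(x)\|^2+\nu^2.
$$

We write

$$
h=\eta_0T,\quad s=Lh,\quad q=1-\frac1\delta,\quad \Delta=f(w_0)-\inf f,\quad G^2=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(w_r)\|^2 .
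$$

In this notation, the constants of Redie et al. (2026) are

$$
\begin{aligned}
\rho_{\max}&=\sup_r\ q\bigl(2(1-\alpha_r)^2+24\alpha_r^2s^2\bigr),\\
\mathcal E_{\max}&=\sup_r\Bigl[\eta\alpha_r^2\Bigl(\frac1h+\frac32L^2h\Bigr)+L\eta^2\alpha_r^2(2+24s^2)+\frac{L\eta^2}2\Bigr],\\
\Theta&=128\,\beta^2\kappa\,(1+36s^2),\qquad\text{where we set}\quad \kappa:=\frac{q\,h\,\mathcal E_{\max}}{\eta\,(1-\rho_{\max})}.
\end{aligned}
$$

The bracket defining $\mathcal E_{\max}$ is the coefficient called $E_r$ in their Appendix A.1.

**Theorem 1 (Stationarity bound).** *Let Assumptions 1–3 hold, and let $\mathcal C$ satisfy Definition 1. Suppose that*

$$
s\le\tfrac18,\qquad 18\beta^2s^2\le\tfrac18,\qquad \eta\le\frac1{256\beta^2s},\qquad \rho_{\max}<1,\qquad \Theta\le\tfrac12. \tag{1}
$$

*Then, for every $R\ge1$,*

$$
G^2\le\frac{18\Delta}{\eta\eta_0TR}+\frac{18L\eta\eta_0}{K}\sigma^2+45\,(s^2+\kappa)\Bigl(\nu^2+\frac{\sigma^2}{T}\Bigr). \tag{2}
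$$

The proof is in Appendix A.1.

**Discussion.** The hypotheses are those of Theorem 4.1 of Redie et al. (2026). Their argument arrives at a bound for general stepsizes, the last display of their Appendix A.1.1. With a constant local stepsize, that bound reads

$$
G^2\le\frac{32\Delta}{\eta\eta_0TR}+\frac{128L\eta\eta_0}{K}\sigma^2+D_\sigma\sigma^2+D_\nu\nu^2, \tag{3}
$$

where

$$
D_\sigma=\frac{32}{T}\bigl[6s^2+96\eta s^3+\kappa(4+96s^2)\bigr],\qquad
D_\nu=32\bigl[84s^2+1344\eta s^3+\kappa(8+1344s^2)\bigr].
$$

Both $TD_\sigma$ and $D_\nu$ are at least $128(s^2+\kappa)$. Hence **(2) implies (3) term by term**.

**Comparison to the printed statement.** The display printed in their theorem is instead

$$
G^2\le\frac{32\Delta}{\eta\eta_0TR}+\frac{128L\eta_0}{K}\sigma^2+qC_\sigma\frac{s^2}{T}\sigma^2+qC_\nu s^2\nu^2, \tag{4}
$$

where

$$
qC_\sigma=\frac{32}{T}\bigl[q(6s^2+96s^3)+\kappa(4+96s^2)\bigr],\qquad
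qC_\nu=32\bigl[q(84s^2+1344s^3)+\kappa(8+1344s^2)\bigr].
$$

It differs from (3) in three ways:

- (a) The drift terms are multiplied by $q$.
- (b) A factor $\eta$ is missing from the $\sigma^2/K$ term and from the cubic terms.
- (c) The last two terms carry extra factors $s^2/T$ and $s^2$.

Section 5 gives a counterexample for each.

**Remark 1 (Stronger compression).** Conditions (1) force $\sqrt q(1-\alpha_r)<1/\sqrt2$ and $\sqrt q\,\alpha_r\le\sqrt\kappa\le1/16$. Adding these shows that $\delta<5/2$. Inequality (10) of our proof has no such restriction. It applies to every $\delta$ once $s$, $\eta s$, and $\sup_r\alpha_r$ are small enough. For plain EF ($\alpha_r\equiv0$), its parameter satisfies $\varepsilon\le s(1+4\eta\delta)$.

## 5 Examples

All examples have $d=1$ and $L=\beta=1$, and every gradient query at $w$ returns $f'(w)\pm1$. The sign can arise in either of two ways.

- *Heterogeneous version.* Take $K=2$, $f_1(w)=f(w)+w$, $f_2(w)=f(w)-w$, and exact gradients. Then $(\nu,\sigma)=(1,0)$.
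- *Noisy version.* Take any $K$, $f_k=f$, and independent fair signs as noise. Then $(\nu,\sigma)=(0,1)$.

**Proposition 1 (The floor terms are needed).** *The following instances satisfy the hypotheses of Theorem 1.*

*(a) Let $f'(w)=\frac34w-\frac14|w|$, $\delta=1$, $T=2$, $\eta=1$, $s\le1/256$, and $w_0=\eta_0/6$. In both versions, $G^2\ge s^2/576$ for all $R$.*

*(b) Let $f(w)=w^2/2$, $\delta=1$, $T=1$, $\eta\ge1$, and $\eta\eta_0\le1/256$. In the noisy version, $\lim_{R\to\infty}G^2>\eta\eta_0/(2K)$.*

*(c) Let $f(w)=w^2/2$, $T=\eta=1$, $\alpha_r\equiv1$, and $s\le1/256$. For $0<c\le1/32$, let $\mathcal C(u)=\min\{u,(1-c)u\}$, so that $q=c^2$, and let $w_0=c/2$. In both versions, $G^2\ge c^2/4\ge\kappa/5$ for all $R$.*

The proof is in Appendix A.2. Each part contradicts (4) as $R\to\infty$.

- In (a), the right side of (4) tends to $0$ in the heterogeneous version. In the noisy version it tends to $128\eta_0/K$, which is too small for large $K$.
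- In (b), it tends to $128\eta_0/K$, which is too small for $\eta\ge256$.
- In (c), its limit is $O(s)$, whereas the lower bound $c^2/4$ does not depend on $s$.

The examples also show that each of the five floor terms in (2) is attained, up to an absolute constant, on some admissible instance. We do not claim that (2) is tight for every choice of parameters.

## 6 Conclusion

The SA-PEF guarantee follows from one descent inequality and the triangle inequality in a single norm. The proof keeps the original hypotheses and improves every constant of the corrected bound. The floor has a drift part of order $s^2$, which persists without compression. It also has a compression part of order $\kappa$, which need not vanish with the stepsize when step-ahead is used.

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- A. Fradin, P. Richtárik, and A. Tyurin. Local SGD and federated averaging through the lens of time complexity. arXiv:2509.23207, 2025.
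- M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022. arXiv:2111.03741.
- S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019. arXiv:1901.09847.
- S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020. arXiv:1910.06378.
- X. Li and P. Li. Analysis of error feedback in federated non-convex optimization with biased compression. *ICML*, 2023. arXiv:2211.14292.
- H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.
- A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 2017. arXiv:1607.03218.
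- D. K. Redie, R. Arablouei, and S. Werner. SA-PEF: Step-ahead partial error feedback for efficient federated learning. arXiv:2601.20738, January 2026.
- S. U. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
- S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *JMLR*, 2020. arXiv:1909.05350.
- A. Xu, Z. Huo, and H. Huang. Step-ahead error feedback for distributed training with compressed gradient. *AAAI*, 2021.

## A Proof of Convergence Results

### A.1 Proof of Theorem 1

Assume $\Delta<\infty$, since otherwise there is nothing to prove. For an array of random vectors indexed by $0\le r<R$, $1\le k\le K$, and $0\le t<T$, put

$$
\|z\|_*^2=\frac1{RKT}\sum_{r,k,t}\mathbb E\|z_{r,t}^{(k)}\|^2 .
$$

An array that lacks an index is regarded as constant in it, so $G=\|\nabla f(w)\|_*$. This is an $L^2$ norm. A bar denotes the average over $k$ and $t$, and Jensen's inequality gives $\|\bar z\|_*\le\|z\|_*$. All norms below are finite, because the run has finitely many steps and each preserves square integrability.

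Let $p_{r,t}^{(k)}=\nabla f_k(y_{r,t}^{(k)})$ and $A=\|p\|_*+\sigma/\sqrt T$. Define

$$
a=\sup_r\alpha_r,\qquad b=\sqrt q\,\sup_r(1-\alpha_r)<1,\qquad \chi=\frac{\sqrt q}{1-b},\qquad \varepsilon=s(1+a\chi)+a\chi+2\eta s\chi .
$$

**Step 1: Residual and drift.** For each $t\le T$,

$$
y_{r,0}^{(k)}-y_{r,t}^{(k)}=\eta_0\sum_{j<t}p_{r,j}^{(k)}+\eta_0\sum_{j<t}\xi_{r,j}^{(k)} .
$$

View both terms as arrays in $(r,k)$. The first has norm at most $\eta_0T\|p\|_*$, by Cauchy–Schwarz. The second has norm at most $\eta_0\sqrt T\sigma$, because the noise vectors are orthogonal in $L^2$. Their sum therefore has norm at most $hA$. Taking $t=T$, or averaging the squares over $t<T$ and adding the preview shift, gives

$$
\|g\|_*\le hA,\qquad \|y-w\|_*\le hA+a\|e\|_* .
$$

Since $e_0^{(k)}=0$, the array $(e_r^{(k)})$ has norm at most that of $(e_{r+1}^{(k)})$. Definition 1 then gives $\|e\|_*\le\sqrt q\,\|(1-\alpha)e+g\|_*\le b\|e\|_*+\sqrt q\,hA$. Hence

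$$
\|e\|_*\le\chi hA. \tag{5}
$$

Put $\phi_{r,t}^{(k)}=p_{r,t}^{(k)}-\nabla f_k(w_r)$. By smoothness,

$$
\|\phi\|_*\le L\|y-w\|_*\le s(1+a\chi)A\le\varepsilon A. \tag{6}
$$

Assumption 3 gives $\|p-\phi\|_*\le\beta G+\nu$, so

$$
A\le\beta G+N+\varepsilon A,\qquad N:=\nu+\sigma/\sqrt T. \tag{7}
$$

**Step 2: Descent.** Let $\gamma=\eta h$ and $x_r=w_r-\eta\bar e_r$. The compressed messages cancel in $x_{r+1}=w_r-\eta\bar u_{r+1}$, and $\bar g_r=h(\bar p_r+\bar\xi_r)$. Therefore

$$
x_{r+1}=x_r-\gamma(v_r+\bar\xi_r),\qquad v_r:=\nabla f(w_r)+\bar\phi_r-\frac{\alpha_r}{h}\bar e_r .
$$

The point $x_r$ is $\mathcal F_{r,0}$-measurable. Assumption 2 gives $\mathbb E[\bar\xi_r\mid\mathcal F_{r,0}]=0$ and $\mathbb E\|\bar\xi_r\|^2\le\sigma^2/(KT)$. We use smoothness, the bound $\|v_r+\bar\xi_r\|^2\le2\|v_r\|^2+2\|\bar\xi_r\|^2$, and $L\gamma=\eta s\le\frac12$:

$$
\begin{aligned}
\mathbb E[f(x_{r+1})-f(x_r)]
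&\le-\gamma\,\mathbb E\langle\nabla f(x_r),v_r\rangle+\frac\gamma2\mathbb E\|v_r\|^2+\frac{L\gamma^2\sigma^2}{KT}\\
&=\frac\gamma2\,\mathbb E\bigl[\|v_r-\nabla f(x_r)\|^2-\|\nabla f(x_r)\|^2\bigr]+\frac{L\gamma^2\sigma^2}{KT}.
\end{aligned}
$$

Sum over $r$, use $x_0=w_0$, and take square roots:

$$
\|\nabla f(x)\|_*\le S+\|v-\nabla f(x)\|_*,\qquad S^2:=\frac{2\Delta}{\gamma R}+\frac{2L\eta\eta_0\sigma^2}{K}. \tag{8}
$$

By (5), $\|\nabla f(x)-\nabla f(w)\|_*\le L\eta\|e\|_*\le\eta s\chi A$. By (5) and (6), $\|v-\nabla f(w)\|_*\le\bigl(s(1+a\chi)+a\chi\bigr)A$. Replacing $\nabla f(x)$ by $\nabla f(w)$ on both sides of (8) thus gives

$$
G\le S+\varepsilon A. \tag{9}
$$

**Step 3: Elimination.** Suppose $(1+\beta)\varepsilon<1$. Multiply (9) by $1-\varepsilon$ and use (7) to get $(1-\varepsilon)G\le S+\varepsilon(\beta G+N)$. That is,

$$
G\le\frac{S+\varepsilon N}{1-(1+\beta)\varepsilon}. \tag{10}
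$$

**Step 4: Constants.** Conditions (1) give $\beta s\le1/12$, $\eta s\le1/256$, and $\beta\sqrt\kappa\le1/16$.

Since $2(1-b)^2\ge1-2b^2\ge1-\rho_{\max}$, we have $\chi^2\le2q/(1-\rho_{\max})$. The definition of $\mathcal E_{\max}$ gives $a^2+\eta s/2\le h\mathcal E_{\max}/\eta$. Together these give $(a^2+\eta s/2)\chi^2\le2\kappa$. By Cauchy–Schwarz,

$$
(\varepsilon-s)^2=\bigl((1+s)a+2\eta s\bigr)^2\chi^2\le\bigl((1+s)^2+8\eta s\bigr)\Bigl(a^2+\frac{\eta s}2\Bigr)\chi^2\le4\kappa .
$$

Thus $\varepsilon\le s+2\sqrt\kappa$. It follows that $\varepsilon^2\le5(s^2+\kappa)$ and $(1+\beta)\varepsilon\le2\bigl(\frac1{12}+\frac18\bigr)=\frac5{12}$. Now (10) yields

$$
G^2\le\Bigl(\frac{12}7\Bigr)^2\Bigl(S+\varepsilon\nu+\frac{\varepsilon\sigma}{\sqrt T}\Bigr)^2\le9S^2+9\varepsilon^2\Bigl(\nu^2+\frac{\sigma^2}T\Bigr),
$$

which gives (2). $\qquad\blacksquare$

### A.2 Proof of Proposition 1

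Write $m_r=\mathbb Ew_r$. Assumptions 1–3 and the first three conditions in (1) are immediate in every case. In (a) and (b) the compressor is the identity, so the residuals vanish and $\rho_{\max}=\Theta=0$.

**(a)** Let $z=w_r-\eta_0f'(w_r)$. The first local step leads to $z\pm\eta_0$, with both signs equally weighted. In either version, since $|z+\eta_0|+|z-\eta_0|\ge2\eta_0$,

$$
\begin{aligned}
\frac{\mathbb E[\bar g_r\mid w_r]}{\eta_0}&=f'(w_r)+\frac{f'(z+\eta_0)+f'(z-\eta_0)}2\\
&\le\frac34w_r+\Bigl(1-\frac34\eta_0\Bigr)f'(w_r)-\frac{\eta_0}4 .
\end{aligned}
$$

Because $f'(w)\le\frac34w$, we obtain $m_{r+1}\ge(1-\frac32\eta_0)m_r+\eta_0^2/4$ whenever $m_r\ge0$. By induction, $m_r\ge\eta_0/6$. Finally $|f'(w)|\ge|w|/2$, so

$$
\mathbb E f'(w_r)^2\ge\frac{m_r^2}4\ge\frac{\eta_0^2}{144}=\frac{s^2}{576}.
$$

**(b)** With $\gamma=\eta\eta_0$, we have $\mathbb Ew_{r+1}^2=(1-\gamma)^2\,\mathbb Ew_r^2+\gamma^2/K$. Hence $\mathbb Ew_r^2$, and with it $G^2$, converges to $\gamma/((2-\gamma)K)>\gamma/(2K)$.

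**(c)** Here $\rho_{\max}=24c^2s^2<10^{-3}$ and

$$
\frac{h\mathcal E_{\max}}\eta=1+\frac52s+\frac32s^2+24s^3\le1.01 .
$$

So $\kappa\le1.02c^2$ and $\Theta<\frac12$.

The residuals are nonnegative because $\mathcal C(u)\le u$. Hence $u_{r+1}^{(k)}=s(w_r-e_r^{(k)}\pm1)\le s(w_r\pm1)$. Since $\mathcal C$ is increasing, the average message has conditional mean at most

$$
\tfrac12\bigl[(1-c)s(w_r+1)+s(w_r-1)\bigr]=s\bigl[(1-\tfrac c2)w_r-\tfrac c2\bigr].
$$

Thus $m_{r+1}\ge(1-s)m_r+sc/2$ whenever $m_r\ge0$. By induction $m_r\ge c/2$, and so $G^2\ge c^2/4\ge\kappa/5$. $\qquad\blacksquare$
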